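# Aggregations of Proper Learners Remain Suboptimal with Finitely Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Asilis, Høgsgaard and Velegkas showed that majorities of ERMs learn to error $\varepsilon$ from $O(d_G/\varepsilon)$ examples, where $d_G$ is the Graph dimension. With $K$ labels and DS dimension $d$ this is $O(d\log K/\varepsilon)$, whereas the optimal rate is now known to be $\Theta(d/\varepsilon)$. Existing lower bounds against arbitrary aggregations use more labels than the learner has hypotheses. They therefore leave open whether, for a fixed label set, a large enough aggregation removes the dependence on $K$.

We show that it does not for measurable learners. We construct Borel classes with $K$ labels and DS dimension at most $d$ on which every measurable learner that combines even *countably many* hypotheses, by any rule, needs $\Omega(d(\log K)^{1/3}/\varepsilon)$ examples. Thus no such aggregation improves the factor $\log K$ more than polynomially. For aggregations of an arbitrary ERM, called on arbitrarily relabeled training points, we determine the exact rate, $\Theta\big(\frac{d\log K}{\varepsilon\log\log K}\big)$.

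## 1 Introduction

In binary classification a very small departure from proper learning suffices for optimality. Majority votes of ERMs attain the best possible sample complexity (Hanneke, 2016; Larsen, 2023), and three voters are enough (Aden-Ali et al., 2024; Rawal and Zhivotovskiy, 2026).

Asilis, Høgsgaard and Velegkas (2025), henceforth AHV, asked how much of this survives in multiclass classification. They proved that such votes need $O(d_G/\varepsilon)$ examples. They also constructed a learnable class, with infinitely many labels, that cannot be learned by piecing together boundedly many of its hypotheses.

Between these two results lies the usual case of a finite label set. With $K$ labels and DS dimension $d$, one has $d_G=O(d\log K)$ (Ben-David et al., 1995). Unrestricted learners need only $O(d/\varepsilon)$ examples (Pabbaraju, 2026). The known obstructions do not explain this gap for large aggregations. They give each hypothesis a private label, so a version with $K$ labels has at most $K$ hypotheses, and a learner can aggregate all of them. This leads to our question.

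> *When the label set is finite, can a sufficiently large aggregation of proper learners attain the optimal sample complexity?*

### 1.1 Results

- **Lower bound for arbitrary aggregations.** Theorem 7, our main result, answers the question negatively for measurable learners. For all $K\ge256$ and $d\ge11$, there is a class with at most $K$ labels and DS dimension at most $d$ on which aggregations need $\Omega(d(\log K)^{1/3}/\varepsilon)$ examples. The learner may know the class, select countably many hypotheses, and switch between them freely from point to point. An unrestricted measurable learner needs only $O(d/\varepsilon)$ examples on the same class.

- **Failure of infinite aggregations.** With countably many labels, there is a class of DS dimension at most 11 on which every measurable aggregation of countably many hypotheses has worst-case error 1 at every sample size (Corollary 9).

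- **The exact rate for relabeled ERMs.** AHV's $\Omega(d_G/\varepsilon)$ lower bound concerns ERMs trained on sub-training sequences. If these sequences may also be relabeled, the worst-case rate becomes $\Theta\big(\frac{d\log K}{\varepsilon\log\log K}\big)$ (Theorems 5 and 6). This lower bound uses finite classes.

Consequently, the worst-case price of being a measurable aggregation lies between $(\log K)^{1/3}$ and $\log K/\log\log K$, up to constants. We do not close this gap. The proof of Theorem 7 needs the measurability assumption, as Remark 15 explains.

### 1.2 Techniques

As in the Cantor classes, each hypothesis marks $s$ points with a star. We arrange that any $s-1$ of these points leave a continuum of possibilities for the last one. Countably many hypotheses then almost surely miss it.

The difficulty is to keep the DS dimension bounded when uncountably many hypotheses share finitely many labels. We place the hypotheses on a tree, which we obtain from a free profinite group. The group's Haar measure supplies a prior over targets. The label of a point is a finite summary of the path from the hypothesis to that point. A stack of subspaces computes this summary in such a way that, on any finite set of points, two labels and a little side information determine all the others.

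### 1.3 Related Work

**Aggregations of proper learners.** Daniely and Shalev-Shwartz (2014) showed that multiclass learning can require improperness. AHV extended this to bounded aggregations. Høgsgaard, Larsen and Zou (2026) obtained regression analogues, including lower bounds in terms of a Graph dimension against aggregations whose size grows with the sample size. These are the closest results to ours. Their lower bounds against arbitrary aggregations use infinitely many labels. Their classes are also countable, and so place no restriction on countable aggregations.

**Measurability.** Asilis, Devic et al. (2025) connected proper learning to the EMX problem of Ben-David et al. (2019). Hart (2019) observed that EMX on the unit interval has no Borel solution. Our final averaging step is of the same kind.

**Algebraic constructions.** Brukhim et al. (2022) used cosets in finite groups to separate the Natarajan and DS dimensions. Our tree is a relative of the coset-acyclic groups of Otto (2012), and its proof uses the wreath product method (see Ribes and Steinberg, 2010). Our stacks resemble the semigroups of flags studied by Brown (2000).

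## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and use bold letters for random variables. Logarithms are base 2. The restriction of a class $\mathcal H$ to a set $U$ is $\mathcal H|_U$, and its members are called **behaviors**.

### 2.2 Learning Theory

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. A training sequence or distribution is **realizable** if some $h\in\mathcal H$ labels it correctly. The error of a classifier $f$ is $\mathcal L_{\mathcal D}(f)=\mathbb P_{(\mathbf x,\mathbf y)\sim\mathcal D}[f(\mathbf x)\ne\mathbf y]$. An **ERM** maps each realizable sequence to a consistent member of $\mathcal H$.

A **pseudo-cube** is a finite nonempty $\mathcal F\subseteq\mathcal Y^n$ in which, for every coordinate, every member has a neighbor differing from it exactly there. The **DS dimension** of $\mathcal H$ is the largest size of a set $U$ for which $\mathcal H|_U$ contains a pseudo-cube. Such a set is called shattered.

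Fixing some coordinates of a pseudo-cube to those of one of its members leaves a pseudo-cube on the other coordinates. Hence subsets of shattered sets are shattered and, by induction, $|\mathcal F|\ge2^n$.

The **$n$-fold sum** of $\mathcal H$ consists of the maps $(i,x)\mapsto h_i(x)$ on $[n]\times\mathcal X$, with $h_1,\dots,h_n\in\mathcal H$. By pigeonhole, its DS dimension is at most $n$ times that of $\mathcal H$.

**Definition 1.** A learner $\mathcal A$ is a **countable aggregation** if for every realizable $S$ there is a countable $H_S\subseteq\mathcal H$ such that
$$\mathcal A(S)(x)\in\{h(x):h\in H_S\}\qquad\text{for all }x\in\mathcal X.$$

AHV's learners of finite *properness number* are the special case in which $|H_S|$ is bounded.

**Definition 2.** Let $\mathcal X$ be Polish and $\mathcal Y$ countable. A class $\{h_g:g\in G\}$ is **Borel** if $G$ is Polish and $(g,x)\mapsto h_g(x)$ is Borel. A learner is **measurable** if $(S,x)\mapsto\mathcal A(S)(x)$ is universally measurable, jointly with its random seed if it has one.

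These are standard conventions (see Bousquet et al., 2021). Only the final prediction must be measurable, not the choice of $H_S$.

We use two recent results. An **edge in direction $i$** of $W\subseteq[K]^n$ is a maximal set of members of $W$ that agree outside coordinate $i$.

**Theorem 3** (Hanneke et al., 2026; Pabbaraju, 2026). *If $W\subseteq[K]^n$ has DS dimension at most $d$, then*
$$|W|\le\sum_{i=0}^d\binom ni(K-1)^i\qquad\text{and}\qquad\sum_{e}(|e|-1)\le d|W|,$$
*where $e$ ranges over the edges in all directions. Consequently, for a class of DS dimension at most $d$, the one-inclusion predictor has expected error $O(d/m)$ from $m$ realizable examples.*

For a Borel class with finitely many labels, the one-inclusion predictor is measurable. Indeed, after sorting the training and test points by a Borel linear order, it depends only on their relative order, the observed labels and the set of behaviors. The tuples on which a given behavior occurs form an analytic set. Such a class also has a measurable ERM, by the Jankov–von Neumann selection theorem.

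Both of our lower bounds end with the following standard argument (Ehrenfeucht et al., 1989).

**Lemma 4.** *Let $N\ge2$ and $0<\varepsilon\le1/4$. Give one of $N$ distinct examples mass $1-4\varepsilon$, and give each of the others mass $4\varepsilon/(N-1)$. If $m\le(N-1)/(16\varepsilon)$, then with probability at least $1/2$ the examples absent from $m$ independent draws have total mass greater than $2\varepsilon$.*

**Proof.** The expected number of draws among the last $N-1$ examples is at most $(N-1)/4$. By Markov's inequality, there are fewer than $(N-1)/2$ such draws with probability at least $1/2$. ∎

## 3 Learning with Relabeled ERMs

Let $\mathcal E$ be an ERM. For a training sequence $S$, let $L(S,x)$ be the set of labels $\mathcal E(S')(x)$, where $S'$ ranges over all realizable sequences whose feature points occur in $S$. The labels in $S'$ need not agree with those in $S$. A **relabeling aggregation** of $\mathcal E$ is a learner that always predicts a member of $L(S,x)$.

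### 3.1 Upper Bound

**Theorem 5.** *Let $\mathcal H$ have $K\ge256$ labels and DS dimension at most $d$, where $d\ge1$. Every ERM $\mathcal E$ has a relabeling aggregation, using finitely many hypotheses on each sample, with expected error*
$$O\!\left(\frac{d\log K}{m\log\log K}\right).$$
*This learner is measurable if $\mathcal H$ is Borel and $\mathcal E$ is measurable.*

**Proof.** Fix a linear order on $\mathcal X$, Borel when applicable. Call $\mathcal E$ on every realizable labeling of every subset of the training points, listed in this order. At a test point, output the one-inclusion prediction if one of the returned hypotheses agrees with it. Otherwise follow the hypothesis returned on the empty sequence. By Theorem 3, it suffices to bound the probability that all the returned hypotheses are wrong.

Fix $m+1$ realizable examples $(x_i,y_i)$. Let $U$ be the set of indices $i$ such that, when example $i$ is left out, all returned hypotheses err on it. By exchangeability, it suffices to show that $u=|U|$ is $O(d\log K/\log\log K)$.

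The points indexed by $U$ are distinct. Let $W$ be the set of behaviors on them, and let $W_t$ consist of those with exactly $t$ wrong labels. Thus $|W_0|=1$.

Suppose $w\in W_t$ is correct at $i$. The call to $\mathcal E$ on $w|_{U\setminus\{i\}}$ returns a hypothesis that is wrong at $i$, so $w$ has an $i$-neighbor in $W_{t+1}$. Distinct pairs $(w,i)$ give distinct edges. Applying Theorem 3 to $W_t\cup W_{t+1}$ yields
$$(u-t)|W_t|\le d\,(|W_t|+|W_{t+1}|).$$

Put $r=u/d$, which we may assume is at least 8. Then $|W_{t+1}|\ge(r/4)|W_t|$ for $t\le u/2$. Using Theorem 3 again,
$$(r/4)^{u/2}\le|W|\le(erK)^d.$$
Hence $(r/2)\log(r/4)\le\log(erK)$, which gives $r=O(\log K/\log\log K)$. ∎

### 3.2 Lower Bound

**Theorem 6.** *For all $K\ge256$ and $d\ge1$, there are a finite class with at most $K$ labels and DS dimension at most $d$, and an ERM for it, such that every relabeling aggregation needs $\Omega\big(\frac{d\log K}{\varepsilon\log\log K}\big)$ examples to attain expected error $\varepsilon\le1/4$.*

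**Proof.** Let $s$ be the largest integer with $e\cdot s!\le K$, so that $s=\Theta(\log K/\log\log K)$. For each sequence $p$ of distinct elements of $[s]$, define
$$h_p(a)=\begin{cases}\text{the prefix of }p\text{ ending in }a,&a\text{ occurs in }p,\\ \star,&\text{otherwise.}\end{cases}$$
This uses at most $K$ labels.

Suppose there were a pseudo-cube on two points $a,b$. Take a longest non-star label in it, say at $a$. If $b$ occurs in that label, the label at $b$ is determined. If not, the label at $b$ must be $\star$, since it cannot be longer. The behavior therefore has no $b$-neighbor, a contradiction. So the DS dimension is at most 1.

Given a realizable sequence on a set $I\subseteq[s]$, let $p$ be its longest non-star label, or the empty sequence if there is none. Our ERM appends to $p$ every element that is in neither $p$ nor $I$. The resulting hypothesis is consistent and has no star outside $I$.

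Take the $d$-fold sum, apply this ERM in each copy, and let the target be the all-star hypothesis. Every relabeling aggregation errs on every unseen point. Apply Lemma 4 with $N=ds$. ∎

## 4 Limitations of Arbitrary Aggregations

The class in Theorem 6 defeats only a badly chosen ERM, since it contains the all-star hypothesis. We now construct a class in which no measurable way of selecting hypotheses does well.

**Theorem 7.** *For all $K\ge256$ and $d\ge11$, there is a Borel class on a compact metric space, with at most $K$ labels and DS dimension at most $d$, for which the following holds. For every measurable countable aggregation $\mathcal A$, every $0<\varepsilon\le1/4$ and every*
$$m\le\frac{d(\log K)^{1/3}}{1408\,\varepsilon},$$
*there is a finitely supported realizable distribution $\mathcal D$ with*
$$\mathbb P_{\mathbf S\sim\mathcal D^m}\big[\mathcal L_{\mathcal D}(\mathcal A(\mathbf S))>2\varepsilon\big]\ge\tfrac12 .$$

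The next proposition collects what we need from the construction. We first deduce the theorem from it, and then prove it in Sections 4.1–4.3.

**Proposition 8.** *For every $s\ge2$ there are a compact metrizable group $G$, a compact metric space $\mathcal X=\mathcal X_1\sqcup\dots\sqcup\mathcal X_s$, continuous maps $x_a:G\to\mathcal X_a$, and a Borel class $\mathcal H_s=\{h_g:g\in G\}$ with at most $2^{s^3}$ labels, such that:*

1. *The DS dimension of $\mathcal H_s$ is at most 11.*
2. *For each $a$ there is a label $\star_a$ such that, for $x\in\mathcal X_a$, we have $h_g(x)=\star_a$ if and only if $x=x_a(g)$.*
3. *For each $a$ there is an infinite closed subgroup $G_{\{a\}}$ such that, for every $g$, the map $\gamma\mapsto x_b(g\gamma)$ on $G_{\{a\}}$ is injective when $b=a$ and constant when $b\ne a$.*

**Proof of Theorem 7.** Put $s=\lfloor(\log K)^{1/3}\rfloor$ and $n=\lfloor d/11\rfloor$, and take the $n$-fold sum of $\mathcal H_s$. Draw $\mathbf g_1,\dots,\mathbf g_n$ independently from Haar measure. The $N=ns$ examples
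$$\mathbf z_{i,a}=\big((i,x_a(\mathbf g_i)),\star_a\big),\qquad (i,a)\in[n]\times[s],$$
are jointly realizable.

Fix a sequence of $m$ indices and an index $(i,a)$ absent from it. Let $\mathbf S$ be the corresponding training sequence. We claim that $\mathcal A(\mathbf S)$ almost surely errs on $\mathbf z_{i,a}$.

Replace $\mathbf g_i$ by $\mathbf g_i\boldsymbol\gamma$, where $\boldsymbol\gamma$ is independent and Haar distributed on $G_{\{a\}}$. This preserves the joint law of the examples, and by property 3 it leaves $\mathbf S$ unchanged. By property 2, the classifier $\mathcal A(\mathbf S)$ gives the label $\star_a$ to only countably many points of $\{i\}\times\mathcal X_a$. By injectivity, it is correct for only countably many values of $\boldsymbol\gamma$. Haar measure on an infinite compact group has no atoms, so Fubini's theorem proves the claim. This is where measurability of $\mathcal A$ is used.

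There are finitely many index sequences. We can therefore fix $g_1,\dots,g_n$ so that, on every training sequence of length $m$ from the $N$ examples, $\mathcal A$ errs on every absent example (almost surely over its seed). Since
$$N-1\ge ns/2\ge d(\log K)^{1/3}/88,$$
Lemma 4 completes the proof. ∎

**Corollary 9.** *There is a Borel class with countably many labels and DS dimension at most 11 that a measurable learner learns with expected error $O(1/m)$, but on which every measurable countable aggregation satisfies*
$$\sup_{\mathcal D\text{ realizable}}\ \mathbb E_{\mathbf S\sim\mathcal D^m}\big[\mathcal L_{\mathcal D}(\mathcal A(\mathbf S))\big]=1\qquad\text{for every }m.$$

**Proof.** Take the union of the classes $\mathcal H_s$, on disjoint domains and with disjoint label sets. Extend each member of $\mathcal H_s$ outside its own domain by a new label $\#_s$.

Every label identifies $s$, so neighboring behaviors on two or more points come from the same $\mathcal H_s$. A shattered set of size at least two is thus shattered by a single $\mathcal H_s$, and lies in its domain. This bounds the DS dimension. A learner can read $s$ from one example and then run the one-inclusion predictor.

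For the lower bound, use the preceding proof with $n=1$ and the uniform distribution on the $s$ examples. The error is at least $1-m/s$, and $s$ is arbitrary. ∎

### 4.1 The Labels

A **block** is a nonempty subset of $[s]$, and a **word** is a finite sequence of blocks.

Consider the vector space over $\mathbb F_2$ with basis $e_{j,a}$, for $j,a\in[s]$. We call $j$ the level. For a block $J$, put
$$v_J=\sum_{a\in J}e_{|J|,a},\qquad R_J=\operatorname{span}\{e_{j,a}:j<|J|,\ a\in J\},\qquad V_J=R_J+\operatorname{span}\{v_J\}.$$
If $I\subsetneq J$, then $V_I\subseteq R_J$. A **flat** is a sum of spaces $V_J$, where the empty sum is $0$. The first part of the next lemma is a form of Nakayama's lemma.

**Lemma 10.** *Let $E\subseteq F$ be flats and let $B,J$ be blocks.*

1. *If $v_B\in F+R_B$, then $V_B\subseteq F$.*
2. *If $F\subseteq E+V_B$, $V_B\not\subseteq F$ and $V_B\subseteq F+V_J$, then $V_B\subseteq E+V_J$.*

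**Proof.** A flat is closed under projection to a single level. In part 1, projecting to level $|B|$ therefore gives $v_B\in F$. Write $F$ as a sum of spaces $V_I$. Each $a\in B$ must lie in one of these blocks $I$ with $|I|\ge|B|$. Then $e_{j,a}\in F$ for all $j<|B|$, so $R_B\subseteq F$.

In part 2, if $F$ contained a vector of $v_B+E+R_B$, part 1 would give $V_B\subseteq F$. Hence $F\subseteq E+R_B$. It follows that $v_B\in(E+V_J)+R_B$, and we apply part 1 to the flat $E+V_J$. ∎

A **stack** is a chain $q=(F_0,\dots,F_n)$ with $0=F_0\subsetneq\dots\subsetneq F_n$, where each $F_i$ with $i\ge1$ equals $F_{i-1}+V_J$ for some block $J$. We call $F_n$ its top. Our label set is the set $Q$ of all stacks. Since $n\le s^2$, a stack is specified by $s^2$ possibly empty subsets of $[s]$, and so $|Q|\le2^{s^3}$.

A block $J$ acts on $q$ as follows.

- If $V_J\subseteq F_n$, then $J$ is **ignored**, and $q\cdot J=q$.
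- Otherwise, let $t$ be least such that $F_n\subseteq F_t+V_J$, and set $q\cdot J=(F_0,\dots,F_t,F_t+V_J)$.

Words act block by block. In both cases the new top is $F_n+V_J$. Every appended entry is strictly larger than all earlier entries, so a removed entry never returns.

**Lemma 11.** *A word that contains the block $J$, and all of whose blocks are subsets of $J$, acts in the same way as $J$.*

**Proof.** After $J$ is read, every subset of $J$ is ignored. It thus suffices to prove $q\cdot I\cdot J=q\cdot J$ for $I\subsetneq J$.

This is clear if $q$ ignores $I$. Otherwise $q$ does not ignore $J$, and by Lemma 10(1) neither does $q\cdot I$. Write $q\cdot I=(F_0,\dots,F_{t'},F_n+V_I)$. The conditions $F_n+V_I\subseteq F_i+V_J$ and $F_n\subseteq F_i+V_J$ are equivalent, and they hold for $i=t'$. Hence $J$ cuts both stacks at the same entry. ∎

We write $r\preceq q$ when $r$ is a prefix of $q$. The next lemma says that the stacks which a word sends to a given label form a connected set in the prefix tree.

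**Lemma 12.** *For every word $u$ and every stack $L\in Q\cdot u$, there is a stack $\rho(u,L)$ with the following property. Whenever $q\cdot u=L$, we have $\rho(u,L)\preceq q$, and*
$$r\cdot u=L\qquad\text{for all }r\text{ with }\rho(u,L)\preceq r\preceq q.$$

**Proof.** We establish two claims.

*Claim A: if $q\cdot u=L$ and $q\not\preceq L$, then $q^-\cdot u=L$, where $q^-$ is $q$ without its top.*

Let $q=(F_0,\dots,F_n)$. Write $u=u'Ju''$, where $J$ is the block that removes $F_n$. Let $F'$ be the top of $q\cdot u'$. Then
$$q\cdot u'J=(F_0,\dots,F_t,F_t+V_J),$$
where $t<n$ is least with $F'\subseteq F_t+V_J$. By minimality,
$$F_t\not\subseteq F_i+V_J\qquad\text{for all }i<t.\tag{1}$$

Now run $u'$ from $q^-$, and suppose that one of its blocks $B$ removes $F_t$. Then $V_B\not\subseteq F_t$, and $F_t\subseteq F_i+V_B$ for some $i<t$. Also $V_B\subseteq F'\subseteq F_t+V_J$. Lemma 10(2) gives $V_B\subseteq F_i+V_J$, which contradicts (1).

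Thus $q^-\cdot u'$ begins with $F_0,\dots,F_t$. Its top is contained in $F'$, so it does not ignore $J$, and by (1) it is cut exactly at $F_t$. The two runs agree from this point on, proving Claim A.

*Claim B: if $r\cdot u=L$ and $r\preceq r'\preceq L$, then $r'\cdot u=L$.*

Assume $r'\ne r$. In the run from $r$, the top of $r'$ is appended at some moment and is never removed. At that moment the stack equals $r'$. Every block read up to then is ignored by $r'$, so the runs from $r$ and $r'$ agree from that moment on. This proves Claim B.

By Claim A, we can repeatedly remove the top of any $q$ with $q\cdot u=L$, keeping its image equal to $L$, until we reach a prefix of $L$. Let $\rho(u,L)$ be the shortest prefix of $L$ whose image is $L$. Claim B covers the remaining prefixes. ∎

We use Lemma 12 in the following form. Fix words $u_1,\dots,u_k$. Given $q$, choose $b$ so that $\rho_b=\rho(u_b,q\cdot u_b)$ is longest. Then $\rho_c\preceq\rho_b\preceq q$ for every $c$, and therefore
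$$q\cdot u_c=\rho(u_b,q\cdot u_b)\cdot u_c\qquad\text{for all }c\in[k].\tag{2}$$
That is, the index $b$ and the single label $q\cdot u_b$ determine all $k$ labels.

### 4.2 The Tree

Let $G$ be the free profinite group on $\gamma_1,\dots,\gamma_s$. It is compact and metrizable, and every map from its generators to a profinite group extends uniquely to a continuous homomorphism.

For $J\subseteq[s]$, let $G_J$ be the closed subgroup generated by $\{\gamma_j:j\in J\}$. Sending the other generators to $1$ fixes $G_J$ and maps $G_I$ into $G_{I\cap J}$. Hence
$$G_I\cap G_J=G_{I\cap J}.\tag{3}$$

For a block $J$, let $G_J^-$ be the subgroup generated by all $G_I$ with $I\subsetneq J$, *without* taking a closure. Elements of $G_J\setminus G_J^-$ are called **$J$-prime**. They form a Borel set, because $G_J^-$ is a countable union of compact sets. By (3), an element is $J$-prime for at most one $J$. All cosets below are left cosets.

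**Lemma 13.** *Let $g_0,g_1,\dots,g_n=g_0$ satisfy $g_{i-1}^{-1}g_i\in G_{J_i}$, and put $J=J_1$. Suppose that for each $i\ge2$, either $J\not\subseteq J_i$, or $J_i=J$ and $g_iG_J\ne g_0G_J$. Then $g_0^{-1}g_1\in G_J^-$.*

**Proof.** Since $G_J$ is closed, there is a continuous finite quotient $g\mapsto\bar g$, from $G$ onto $\Gamma$, in which the distinct cosets among the $g_iG_J$ remain distinct. Let $C\subseteq\Gamma$ be the image of $g_0G_J$.

The pairs $(f,y)$ with $f:\Gamma\to G_J$ and $y\in\Gamma$ form a profinite group under
$$(f,y)(f',y')=\big(z\mapsto f(z)f'(zy),\ yy'\big).$$
Send $\gamma_j$ to $(f_j,\bar\gamma_j)$, where $f_j(z)=\gamma_j$ if $j\in J$ and $z\in C$, and $f_j(z)=1$ otherwise. This extends to a continuous homomorphism $g\mapsto(f_g,\bar g)$ with two properties.

- If $g\in G_I$, then $f_g$ takes values in $G_{I\cap J}$.
- If $g\in G_J$, then $f_g$ equals $g$ on $C$ and $1$ elsewhere.

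Both properties hold for the relevant generators and are preserved by products, inverses and limits. For the second, we use that $C$ is invariant under right multiplication by the image of $G_J$.

The elements $p_i=g_{i-1}^{-1}g_i$ have product $1$, so
$$1=f_{p_1}(\bar g_0)\,f_{p_2}(\bar g_1)\cdots f_{p_n}(\bar g_{n-1}).$$
The first factor is $p_1$, and all the other factors lie in $G_J^-$. ∎

We define a graph $T$ on the vertex set $G$. For each block $J$ and each coset of $G_J$, choose one representative from every coset of $G_J^-$ inside it. Join one of these representatives to all the others by edges marked $J$.

**Lemma 14.** *The graph $T$ is a tree. Let $w(g,g')$ be the word of marks along its path from $g$ to $g'$. Then:*

1. *$g^{-1}g'\in G_J$ if and only if all blocks of $w(g,g')$ are subsets of $J$.*
2. *$g^{-1}g'$ is $J$-prime if and only if, in addition, one of these blocks equals $J$.*

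**Proof.** By induction on $|J|$, each coset of $G_J^-$ is connected by edges whose marks are proper subsets of $J$, and each coset of $G_J$ is connected by edges whose marks are subsets of $J$. In particular $T$ is connected, and both assertions follow once we show that it has no cycle.

Suppose there is a simple cycle, and let $J$ be an inclusion-maximal mark on it. The $J$-edges of $T$ form disjoint stars, so the cycle also contains other edges. Replace each maximal run of $J$-edges by a single step, called a $J$-step. The endpoints of the $J$-steps are pairwise distinct representatives. Thus any two of them that lie in the same coset of $G_J$ differ by a $J$-prime element.

If the $J$-steps lie in distinct cosets of $G_J$, this contradicts Lemma 13. Otherwise, choose a shortest arc of the cycle that runs from the end of one $J$-step to the start of another in the same coset. Close the arc by a single step inside that coset. The closing step is $J$-prime, and by minimality no $J$-step of the arc lies in its coset. This again contradicts Lemma 13. ∎

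### 4.3 The Class

**Proof of Proposition 8.** Write $\hat a=[s]\setminus\{a\}$, and let $q_0=(0)$ be the trivial stack. Define
$$\mathcal X_a=G/G_{\hat a},\qquad x_a(g)=gG_{\hat a},\qquad h_g\big(x_a(g')\big)=q_0\cdot w(g,g')\cdot\hat a .$$
This does not depend on the representative $g'$. Indeed, the coset $g'G_{\hat a}$ is a subtree of $T$, so all paths from $g$ enter it at the same vertex. After that they use only subsets of $\hat a$, which have no effect by Lemma 11.

*Property 2.* Put $\star_a=q_0\cdot\hat a$. If $g^{-1}g'\in G_{\hat a}$, then the label is $\star_a$ by Lemmas 14 and 11. Otherwise some block of $w(g,g')$ contains $a$. The top of the label then contains a vector involving some $e_{j,a}$, whereas $V_{\hat a}$ contains no such vector.

*Property 3.* The group $G_{\{a\}}$ maps onto every finite cyclic group, so it is infinite. It is contained in $G_{\hat b}$ for $b\ne a$, and it meets $G_{\hat a}$ trivially by (3).

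*Property 1.* Consider twelve points $x_{a_b}(g_b)$, for $b\in[12]$. The cosets are infinite, so we may take the $g_b$ to be distinct. Let $T_0$ be the finite subtree that they span. It has at most 10 vertices of degree three or more. Cutting at these vertices and at the $g_b$ divides $T_0$ into at most 21 paths, which we call segments. Each segment splits the twelve indices into two nonempty sides.

Given $g\in G$, choose a segment containing the vertex of $T_0$ nearest to $g$. Let $o$ be one of its endpoints. For every $b$ on the side of $o$, the path from $g$ to $g_b$ passes through $o$. Hence
$$h_g(x_{a_b}(g_b))=q\cdot u_b,\qquad\text{where }q=q_0\cdot w(g,o)\text{ and }u_b=w(o,g_b)\,\hat a_b .$$
The words $u_b$ depend on the segment but not otherwise on $g$. By (2), one index on this side and its label determine all the labels on this side. The same holds on the other side.

Every behavior is therefore determined by a triple (segment, $b$, $b'$), with $b$ and $b'$ on opposite sides, together with its labels at $b$ and $b'$. There are at most $21\cdot36=756$ triples.

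Suppose the behaviors contain a pseudo-cube $\mathcal F$. Every pair of labels that occurs in $\mathcal F$ at $(b,b')$ is shared by at least $2^{10}$ of its members. At most $|\mathcal F|/1024$ such pairs occur, so each triple accounts for at most $|\mathcal F|/1024$ members. This gives $|\mathcal F|\le\frac{756}{1024}|\mathcal F|$, a contradiction.

*The class is Borel.* We used arbitrary representatives to build $T$. We now show that the labels do not depend on them. Call a factorization $p_1\cdots p_n$, with $n\ge0$, **reduced of type $J_1\cdots J_n$** if each $p_i$ is $J_i$-prime and consecutive blocks are incomparable under inclusion.

Every $g^{-1}g'$ has a reduced factorization. To find one, cut the path from $g$ to $g'$ into single edges, and repeatedly merge adjacent pieces whose largest marks are comparable. Each piece always has a mark containing all its other marks, so it represents a prime element by Lemma 14.

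Conversely, take any reduced factorization of $g^{-1}g'$. Let $P_i$ be the path in $T$ from $gp_1\cdots p_{i-1}$ to $gp_1\cdots p_i$. Its marks are subsets of $J_i$, and one of them equals $J_i$. An edge shared by $P_i$ and $P_{i+1}$ has its mark inside $J_i\cap J_{i+1}$, which is a proper subset of both blocks. Cancelling the backtracking at each junction therefore removes no $J_i$-edge from any $P_i$. The remaining walk has no backtracking, so it is the path from $g$ to $g'$. By Lemma 11, $w(g,g')$ acts as $J_1\cdots J_n$.

Consequently, $h_g(x_a(g'))=L$ exactly when $g^{-1}g'$ has a reduced factorization whose type $u$ satisfies $q_0\cdot u\cdot\hat a=L$. There are countably many types, and the sets of prime elements are Borel. Each set $\{(g,x):h_g(x)=L\}$ is therefore analytic. These finitely many sets partition $G\times\mathcal X$, so each also has an analytic complement and is Borel by Souslin's theorem. ∎

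**Remark 15.** The distributions used in Theorem 7 are easy for a non-measurable proper learner. Root $T$, so that each feature point, being a subtree, has a highest vertex. In each copy, output the hypothesis indexed by the deepest such vertex among the training points. It errs only if the test point's vertex is strictly deeper than all the training vertices in its copy. By exchangeability, this has probability at most $n/(m+1)$. The rule depends on the choices made in constructing $T$, whereas the class does not. The proof of Theorem 7 shows that those choices cannot be made so that the rule is measurable.

## 5 Conclusion

With finitely many labels, three ERMs come within a factor $O(\log K)$ of the optimal sample complexity. We have shown that no measurable aggregation, even a countably infinite one, reduces this factor below $\Omega((\log K)^{1/3})$ in general. Relabeling the inputs of an arbitrary ERM reduces it to exactly $\Theta(\log K/\log\log K)$.

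Two questions remain open. The first is the correct power of $\log K$ for arbitrary measurable aggregations. The second is whether an unbounded gap also occurs on countable domains, when the properness number may be any function of $K$ and $d$.
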